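# The Breakdown Point of Bayesian Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Robust Aggregation defends Federated Learning with an EM iteration that needs no estimate of the number of malicious clients. Its published robustness guarantee, however, concerns a combinatorial rule that the iteration does not compute. The iteration starts from the sample mean, which one client can place anywhere, and climbs a likelihood that is unbounded at every malicious update. We prove that it nevertheless has the optimal breakdown point $1/2$ in every dimension. With $M<K/2$ of $K$ clients malicious, its squared error is eventually at most $O(K/(K-2M))$ times the benign variance, plus a constant. A one-line change removes the constant and gives a robustness coefficient of optimal order among rules that tolerate every minority. The result depends on the exact form of the likelihood. With any other exponent in the Gaussian, some minority breaks the method. With an isotropic Gaussian in the dimension of a neural network, two clients suffice.

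## 1. Introduction

In Federated Learning, a server receives updates $w_1,\dots,w_K\in\mathbb R^d$ from $K$ clients and replaces the global model by an aggregate $\mathcal A(w_1,\dots,w_K)$. An unknown number $M$ of the clients may be malicious. They can collude, inspect the other updates and submit arbitrary vectors.

Karakulev et al. (2025) proposed *Bayesian Robust Aggregation* for this setting. They show that the mean of the $K-M$ updates with the smallest variance is robust. They then relax the choice of subset to latent Bernoulli variables, following Karakulev et al. (2024), and run EM. The algorithm performs well in experiments, but the proof does not cover it. We therefore ask: *how many malicious clients does the iteration itself tolerate?*

Existing theory gives little reason for optimism. Location M-estimators with a bounded loss typically break down below $1/2$ (Huber, 1984). The relaxed likelihood has the form of a Gaussian mixed with a constant improper density, and the breakdown theory of such models concerns constrained global maximizers (Hennig, 2004; Coretto & Hennig, 2017). Closely related exponential reweightings appear in Windham (1995), Fujisawa & Eguchi (2008) and Gaussian mean shift (Carreira-Perpiñán, 2007). Reweighting methods with adversarial guarantees usually have a safeguard. Dalalyan & Minasyan (2022) start from the geometric median, and filtering methods never restore weight that they have removed (Zhu et al., 2022). Bayesian Robust Aggregation has neither safeguard.

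We show that the iteration tolerates every minority, and that its Gaussian exponent is the only one with this property. To our knowledge, no robustness bound for this algorithm was known at any level of contamination.

## 2. Method

**Robust aggregation.** Let $B$ be a set of $N=K-M$ benign clients, where $M<K/2$. Write

$$\bar w_B=\frac1N\sum_{k\in B}w_k,\qquad V_B=\frac1N\sum_{k\in B}\|w_k-\bar w_B\|^2,\qquad \rho=\frac MN,\qquad \gamma=1-\rho .$$

Thus $1/\gamma=1+M/(K-2M)$. A rule is *$(M,\kappa)$-robust* if $\|\mathcal A-\bar w_B\|^2\le\kappa V_B$ for all inputs and all such $B$ (Allouah et al., 2023). Its *breakdown point* is the smallest fraction of clients that can move the output arbitrarily far. No translation-equivariant rule withstands $M\ge K/2$ (Donoho & Huber, 1983).

**Bayesian relaxation.** For $\theta=(m,\sigma)$, let

$$p_k(\theta)=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{\|w_k-m\|^2}{2\sigma^2}\Big). \tag{1}$$

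The method ascends the marginal likelihood $\prod_k(\varepsilon+(1-\varepsilon)p_k)$. For $0<\varepsilon<1$, this tends to infinity when $m$ equals any submitted update and $\sigma\to0$. A high likelihood alone therefore guarantees nothing.

In terms of the odds $\lambda=(1-\varepsilon)/\varepsilon$, the posterior probabilities and the updated odds are

$$\pi_k=\frac{\lambda p_k}{1+\lambda p_k},\qquad \Lambda(\lambda,\theta)=\frac{\sum_k\pi_k}{\sum_k(1-\pi_k)}.$$

**Numerical optimization.** Algorithm 1 lists the procedure. We assume that the updates are not all equal, so that $\sigma_t>0$ throughout.

> **Algorithm 1.** Set $\lambda=\lambda_0$, $m_0=\frac1K\sum_k w_k$ and $\sigma_0^2=\frac1K\sum_k\|w_k-m_0\|^2$. For $t=0,1,\dots$:
>
> 1. Optionally, repeat $\lambda\leftarrow\Lambda(\lambda,\theta_t)$ finitely many times.
> 2. Take weights $\omega_k\propto p_k(\theta_t)/(1+\lambda p_k(\theta_t))$ with sum one.
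> 3. Set $m_{t+1}=\sum_k\omega_kw_k$ and $\sigma_{t+1}^2=\sum_k\omega_k\|w_k-m_{t+1}\|^2$.
> 4. Set $\lambda\leftarrow\Lambda(\lambda,\theta_t)$.

The original listing initializes $\pi_k=1$. Taken literally, this gives $\varepsilon=0$ forever and returns the sample mean. We instead allow any starting value $\varepsilon_0\in(0,1)$, that is, any $\lambda_0\in(0,\infty)$.

We also allow $\lambda_0=0$, for which $\omega_k\propto p_k$ at every step. We call this the *scale-free* version.

**Computational complexity.** An iteration costs $O(Kd)$, plus $O(K)$ for each optional pass. No pairwise distances are computed.

## 3. Results

### 3.1 Robustness against every minority

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Take any $w_1,\dots,w_K\in\mathbb R^d$ and any set $B$ of size $K-M$, where $M<K/2$. Let $\tau>0$ satisfy $\tau^2\ge V_B/\gamma$. If $\lambda_0>0$, assume also that $\tau\ge1+\lambda_0$. Then*

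$$\|m_t-\bar w_B\|\le C\tau\qquad\text{for all }\ t\ge C\gamma^{-2}\ln(2+\sigma_0/\tau).$$

*In particular, Bayesian Robust Aggregation has breakdown point $1/2$, with*

$$\limsup_{t\to\infty}\|m_t-\bar w_B\|^2\le C^2\Big[\Big(1+\frac M{K-2M}\Big)V_B+\frac1{\varepsilon_0^2}\Big].$$

*For the scale-free version, any limit point of $(m_t)$ is an $(M,\kappa)$-robust aggregate with $\kappa=C^2\big(1+\frac M{K-2M}\big)$, simultaneously for all $M<K/2$.*

The proof is in Appendix B. Up to a constant factor, this is the coefficient that Karakulev et al. (2025) obtain by searching over subsets with $M$ known.

The order cannot be improved. Chen et al. (2025, Theorem 2) show that a rule that is robust to $\hat M<K/2$ clients has $\kappa\ge\hat M/(K-M-\hat M)$ at every $M\le\hat M$. For $K\ge3$ and $\hat M=\lceil K/2\rceil-1$, this gives $\kappa\ge K/(4(K-2M))$. They attain their bound up to a constant with a rule based on all pairwise distances.

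**Why the iteration works.** Place the benign clients at $-1$ and the malicious clients at $+1$. Let $s_t$ be the logarithm of the ratio of malicious to benign weight. Then $2m_t/\sigma_t^2=\sinh s_t$, and the scale-free iteration becomes

$$s_{t+1}=\ln\rho+\sinh s_t,\qquad s_0=\ln\rho. \tag{2}$$

Hence $s_t\to-\infty$ for every $\rho<1$. At $\rho=1$, the starting point is a fixed point of slope exactly one.

General attacks are harder to control. Suppose that the benign updates all equal $0$, and put $u_t=\|m_t\|^2/\sigma_t^2$. Cauchy–Schwarz gives $u_{t+1}\le\rho e^{u_t/2}$. This keeps $u_t$ bounded only up to $M/K=2/(2+e)\approx42.4\%$. Moreover, the benign clients can lose the weighted majority (Appendix A.1).

To reach $1/2$, we use the fact that the attacker cannot move its updates between iterations. From their distances to $\bar w_B$ we construct a family of weight bounds that the iteration preserves. The benign clients then keep at least a third of the weight until $\sigma_t=O(\tau)$. From that time on, a maximal inequality confines $m_t$.

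### 3.2 Ablation study

We now vary the likelihood and the initial odds. For $\nu>0$, replace (1) by

$$p_k(\theta)=\Big(\frac{\nu}{2\pi\sigma^2}\Big)^{\nu/2}\exp\Big(-\frac{\nu\|w_k-m\|^2}{2\sigma^2}\Big). \tag{3}$$

Algorithm 1 is still the corresponding EM iteration. The original method has $\nu=1$, and the isotropic Gaussian on $\mathbb R^d$ has $\nu=d$.

**Theorem 3.2.** *Use the likelihood (3) and any $\lambda_0\ge0$, and let all benign updates coincide. In each of the following cases, the malicious clients can make $\liminf_t\|m_t-\bar w_B\|$ arbitrarily large.*

1. *$\nu\ne1$, and $M/K$ is a suitable fraction below $1/2$ that depends only on $\nu$.*
2. *$\nu\ge4K\ln(4K)$, $K\ge5$ and $M=2$.*

Karakulev et al. (2025) chose scalar residuals to keep the two terms of their objective on a common scale. Theorems 3.1 and 3.2 show that this is the unique member of the family (3) with breakdown point $1/2$. With $K=20$, as in their experiments, two clients break the isotropic version once $d\ge351$.

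**Proposition 3.3.** *With the likelihood (1), $\lambda_0>0$ and $M\ge1$, Algorithm 1 is not $(M,\kappa)$-robust for any finite $\kappa$.*

So some additive term is necessary in Theorem 3.1 unless $\lambda_0=0$. Both statements are proved in Appendix A.

The method's adaptivity also does not come from estimating $M$. While $\sigma_t\ge1$, every pass at least halves $\lambda$ (Lemma B.4(a)), so $\varepsilon$ moves towards one whatever the true contamination is.

### 3.3 Limitations

The constant $C$ produced by the proof is large, and we have not optimized it. The iteration bound grows logarithmically with the size of the attack, so it does not justify a fixed number of iterations. We assume exact arithmetic. We bound all late iterates but do not prove that they converge.

## 4. Conclusion

Bayesian Robust Aggregation tolerates every malicious minority, although neither its starting point nor its objective is robust. Its Gaussian exponent is the only one for which this holds. Setting the prior odds to zero simplifies the method and gives a robustness coefficient of optimal order among rules that tolerate every minority.

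## A. Attack Details

### A.1 Proof of Theorem 3.2

All attacks lie on a line. We describe each at unit scale. It is then multiplied by a large $R$ and translated so that the benign updates sit at the prescribed point. Replicating all clients equally leaves the iterates unchanged, so $K$ can be arbitrarily large in part 1.

**The case $\nu<1$.** Use the two clusters from (2). For any $\lambda\ge0$, the ratio $\omega_j/\omega_k$ lies between $p_j/p_k$ and $1$. Hence, at every scale,

$$s_{t+1}\ge\ln\rho+\min\{0,\nu\sinh s_t\}.$$

Choose $\bar s>0$ with $\bar s>\nu\sinh\bar s$, and a rational $\rho<1$ with $\ln(1/\rho)\le\bar s-\nu\sinh\bar s$. By induction, $s_t\ge-\bar s$ for all $t$. The error is therefore at least $2R/(1+e^{\bar s})$.

**The case $\nu>1$, $\lambda_0=0$.** Place $N$ benign clients at $-1$, $N-2$ malicious clients at $+1$, and one malicious decoy at $\sqrt N$. Let $s_t$ be the log-ratio of the weights at $+1$ and $-1$. As $N\to\infty$, we have $m_0\sim1/(2\sqrt N)$ and $\sigma_0^2\to3/2$. Also

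$$s_{t+1}=\ln(1-2/N)+2\nu m_t/\sigma_t^2,\qquad\text{so}\qquad s_1\sim\frac{2\nu}{3\sqrt N}.$$

In particular $s_1>0$, and this holds for $\nu=1$ as well.

Suppose that $|m_t|\le2$ and $\sigma_t^2\le2$. For large $N$, the decoy's next weight is at most $e^{-N/8}$ times that of any other client. Consequently, uniformly in $t$,

$$\tanh(s_{t+1}/2)\le m_{t+1}\le2,\qquad \sigma_{t+1}^2\le(1+o(1))\operatorname{sech}^2(s_{t+1}/2)\le2.$$

These bounds therefore hold at all times. With $\nu'=(1+\nu)/2>1$, they give $s_{t+1}\ge\nu's_t-3/N$ whenever $t\ge1$ and $s_t\ge0$. For large $N$ we have $(\nu'-1)s_1>3/N$. Thus $s_t\to\infty$ and $\theta_t\to(1,0)$.

**Two clients, $\lambda_0=0$.** Place $K-2$ benign clients at $-1$, and the malicious clients at $0$ and $K-2$. Then $m_0=0$ and $\sigma_0^2\le K$.

Suppose that $|m_t|\le1/4$ and $\sigma_t^2\le K$. A point $x$ with $|x|\ge1$ has next weight at most $e^{-\nu x^2/(4\sigma_t^2)}$ times that of the point $0$. The next second moment about $0$ is therefore at most

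$$K(4K)^{-K/\sigma_t^2}\le\sigma_t^2/(4K).$$

This bounds both $|m_{t+1}|$ and $\sigma_{t+1}^2$. Hence $\theta_t\to(0,0)$.

**Transfer to $\lambda_0>0$.** In the last two attacks, move the limit point to $0$. After scaling by $R\ge1$, every update not at $0$ has norm between $R$ and $O(R)$. In this paragraph, constants may depend on $K,\nu,\lambda_0$ but not on $R$.

Suppose that $|m_t|,\sigma_t\le\eta R$ and $\lambda\le\max\{\lambda_0,2K\}$, where $\eta$ is small. If $w_j\ne0$ and $w_k=0$, then (3) gives $p_j=O(\eta^4)$ and $p_j/p_k=O(\eta^4)$. Thus $\pi_j\le1/2$, and every pass returns $\lambda\le2K$. Furthermore,

$$\omega_j/\omega_k\le p_j/p_k+\lambda p_j=O(\eta^4).$$

The hypothesis therefore holds at time $t+1$ with $\eta/2$, provided that $\eta$ is below a threshold independent of $R$. It follows that $m_t\to0$.

It remains to reach this regime. Over any fixed number of iterations, $\max_kp_k\to0$ as $R\to\infty$. So $\lambda\le\lambda_0$ during these iterations, and $\theta_t/R$ tends to the scale-free iterate. The regime is thus reached for all large $R$. ∎

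### A.2 Proof of Proposition 3.3

Put the benign clients at $0$ and the malicious clients at $z\ne0$. Suppose that $\lambda\ge\lambda_0$ and that the current weights are within a factor of two of one another. This holds initially.

Each group then has weight at least $1/(2K)$. Hence $\|w_k-m\|^2\le2K\sigma^2$ for all $k$, and $\sigma\le\|z\|/2$. If $\|z\|$ is small enough, every $p_k$ is at least $\max\{1,1/\lambda_0\}$. So $\lambda$ does not decrease and every $\pi_k$ lies in $[1/2,1)$, which continues the induction.

Thus $\|m_t\|\ge\|z\|/(2K)$ for all $t$, although $V_B=0$. ∎

## B. Formal Analysis

### B.1 An invariant family of weight bounds

Let $Q$ be a finitely supported probability measure on $(0,\infty)$. It will be the distribution of the distances from the malicious updates to $\bar w_B$. For $u\in[1,2]$ and $W>0$, define

$$y=(r/W-1)_+,\qquad g_{u,W}(r)=e^{u(1-y^2)/2},$$

$$I(u,W)=\int g_{u,W}\,dQ,\qquad J(u,W)=\int y\,g_{u,W}\,dQ .$$

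Roughly, $I$ bounds the attacker's weight and $J$ bounds its outward pull. The first lemma shows that both can be large only if $Q$ is concentrated.

**Lemma B.1.** *Suppose that $u\in(1,2]$, $I(u,W)\ge u$ and $J(u,W)=1$. Put $a=1/u$ and $\beta=1-a$, and define $\xi\ge-1$, $E$ and $D$ by*

$$y=a(1+\xi),\qquad E=e^{-a\xi-a\xi^2/2},\qquad D=1-(1+a\xi)E.$$

*Then*

$$D\ge\tfrac12(a\xi^2+a^2\xi_+^3)E,\qquad \int D\,dQ\le\tfrac12\beta^3,\qquad \int\xi E\,dQ\le0, \tag{4}$$

*with equality in the last relation if $I(u,W)=u$. Moreover, the right derivative of $J(u,\cdot)$ at $W$ is negative.*

*Proof.* With $X=a\xi+a\xi^2/2$, we have $D=E\,[a\xi^2/2+(e^X-1-X)]$. The term $e^X-1-X$ is nonnegative, and for $\xi\ge0$ it is at least $X^2/2\ge a^2\xi^3/2$. This gives the first relation.

Let $s=\ln u$ and $z=e^{s-\sinh s}$. Since $g_{u,W}=e^{\sinh s}E$, the hypotheses say that

$$\int E\,dQ\ge z,\qquad \int(1+\xi)E\,dQ=z.$$

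Subtraction gives the third relation and its equality case. Combining the two with coefficients $1-a$ and $a$ gives

$$\int D\,dQ\le1-z\le\sinh s-s\le\tfrac43\sinh^3(s/2)=\tfrac16u^{3/2}\beta^3\le\tfrac12\beta^3.$$

The bound on $\sinh s-s$ follows by comparing derivatives. Since $\beta\le1/2$, we also obtain $z\ge15/16$.

For the derivative, we compute

$$-We^{-\sinh s}\,\partial_W^+J=\int\mathbf 1_{y>0}\,(1+y)(1-uy^2)E\,dQ,$$

where

$$(1+y)(1-uy^2)=1-a^2-a(1+3a)(\xi+\xi^2)-a^2\xi^3 .$$

We claim that the integrand is at least $[1-a^2-a(1+3a)\xi]E-8D$. For $y>0$, this follows from the first relation in (4). For $y=0$ we have $\xi=-1$, and it follows from $8D\ge4aE$ and the inequality $1+a+2a^2\le4a$ on $[1/2,1]$.

The integral is therefore at least

$$(1-a^2)z-4\beta^3\ge\tfrac{45}{32}\beta-\beta>0.\qquad∎$$

**Lemma B.2.** *There exist $U\in[1,2]$, $0<W<b$ and $\ell\in[0,\ln U]$ with $g_{U,W}(b)=e^\ell$ and the following properties, where $1/0=\infty$.*

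*(a) $I(U,W)=U$ and $J(U,W)\le1$.*

*(b) For every $u\in[1,U]$ and $W'>0$, either $I(u,W')\le u$ or $J(u,W')\le1$.*

*(c) The function $q(r)=\min\{(2r/b-1)_+,\,1/(2\ell)\}$ satisfies $\int q\,dQ\le e^{-\ell}$.*

*Proof.* The function $I(u,\cdot)$ increases from $0$ to $e^{u/2}>u$, and does so strictly until it reaches that value. So $I(u,W)=u$ has a unique solution $W(u)$, which is continuous in $u$.

Since $ye^{(1-y^2)/2}\le1$, we have $J(1,\cdot)\le1$. Let $U$ be the first $u\in[1,2]$ with $J(u,W(u))=1$, or let $U=2$ if there is none. Put $W=W(U)$. Then $J(u,W(u))\le1$ on $[1,U]$, and (a) holds.

Part (b) is clear if $u=1$ or $W'\le W(u)$. Otherwise, suppose that $J(u,W')>1$. At the last point of $[W(u),W')$ where $J(u,\cdot)=1$, the right derivative is nonnegative. This contradicts Lemma B.1.

For (c), rescale so that $W=1$. Then $r\le1+y$. There are three cases.

*Case 1: $U=1$.* Here $J(1,1)=1$ forces $Q$ to be the point mass at $2$. Take $b=2$ and $\ell=0$.

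*Case 2: $U>1$ and $J(U,1)=1$.* Apply Lemma B.1 with $u=U$. Take $b=2-a\beta/3$, so that

$$\ell=Ub(2-b)/2=b\beta/6\le\beta/3\le\ln U.$$

Define $H>0$ by $2a(1+H)=3/\beta$. Then

$$b\,q(r)=\min\{(2r-b)_+,\,3/\beta\}\le a\beta/3+2a+2a\min\{\xi,H\}.$$

By (4), $\xi(1-E)=\xi D+a\xi^2E\le(\xi+2)D$. It follows that

$$\min\{\xi,H\}-\xi E\le(H+2)D.$$

This is immediate for $\xi\le H$. For $\xi>H$, the left side is at most $H(1-E)\le H(1+2/\xi)D$.

Now integrate, using $\int\xi E\,dQ=0$ and $a\beta\le1/4$:

$$b\int q\,dQ\le\frac{a\beta}3+2a+\Big(\frac3\beta+2a\Big)\frac{\beta^3}2\le\frac{a\beta}3+2a+\frac74\beta^2.$$

On the other hand, $be^{-\ell}\ge b-b\ell\ge2-a\beta/3-2\beta/3$. This lower bound exceeds the preceding upper bound by $\beta(2/3-13\beta/12)>0$.

*Case 3: $U=2$ and $J(2,1)<1$.* Take $b=1+\sqrt3/2$ and $\ell=1/4$. Then $q\le\min\{0.072+1.072y,\,2\}$. We claim that $q+2e^{-y^2}\le2.24$. Write $\psi(y)=0.072+1.072y+2e^{-y^2}$.

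- On $[0,1/2]$, we have $e^{-y^2}\le1-7y^2/8$, so $\psi\le2.072+1.072^2/7<2.24$.
- On $[1/2,1]$, $\psi$ decreases because $4ye^{-y^2}\ge4/e>1.072$.
- On $[1,3/2]$, $\psi$ is convex and is below $2$ at both ends.
- For $y\ge3/2$, we have $q+2e^{-y^2}\le2+2e^{-9/4}<2.24$.

By (a), $\int e^{-y^2}dQ=2/e$. Hence $\int q\,dQ\le2.24-4/e<0.77<e^{-1/4}$. ∎

Fix these parameters and write $g=g_{U,W}$. Define

$$\mathcal G=\{\alpha g+(1-\alpha)e^\ell:\ 0\le\alpha\le1\},\qquad f_{m,\sigma}(r)=\exp\frac{2\|m\|r-r^2}{2\sigma^2}.$$

The function $f_{m,\sigma}$ bounds the Gaussian weight of a point of norm $r$ relative to that of the origin. The family $\mathcal G$ is convex, and each member has $Q$-integral at most $U$.

**Lemma B.3.** *Let $\mu$ be a measure on $\mathbb R^d$ whose image under $x\mapsto\|x\|$ is at most $g^*Q$ for some $g^*\in\mathcal G$. Add a unit mass at the origin and normalize. The resulting mean $m$ and total variance $\sigma^2$ satisfy $\|m\|^2\le U\sigma^2$. If $\sigma>0$, then $f_{m,\sigma}$ is bounded above on $[0,\infty)$ by a member of $\mathcal G$.*

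*Proof.* The mass of $\mu$ is at most $U$. Cauchy–Schwarz gives $\|m\|^2\le\frac U{1+U}(\|m\|^2+\sigma^2)$, which is the first claim.

Write $f=f_{m,\sigma}$. We next show that

$$f(P)\le e^\ell\qquad\text{for all }P\ge b. \tag{5}$$

Let $\bar r$ and $v$ be the mean and variance of $\|x\|$ under the normalized measure. Since $\|m\|\le\bar r$ and $\sigma^2\ge v$, it suffices to prove $\bar r\le P/2+\ell v/P$. Put

$$\chi(r)=r-\frac P2-\frac\ell P(r-\bar r)^2,\qquad \chi_0=-\chi(0)=\frac P2+\frac{\ell\bar r^2}P.$$

The desired inequality says that $\int\chi(\|x\|)\,d\mu\le\chi_0$. So it is enough to verify

$$e^\ell\int\chi_+\,dQ\le\chi_0\qquad\text{and}\qquad\int\chi_+\,g\,dQ\le\chi_0. \tag{6}$$

Clearly $\chi(r)\le(2r/b-1)_+\chi_0$. If $\ell>0$, we also have

$$\max\chi=\bar r-\frac P2+\frac P{4\ell}\le\frac{\bar r^2}{2P}+\frac P{4\ell}=\frac{\chi_0}{2\ell}.$$

Thus $\chi_+\le q\chi_0$, and Lemma B.2(c) gives the first part of (6).

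For the second part, add a unit mass at $0$ to $\mathbf 1_{\chi>0}\,gQ$ and normalize. Call the mean $r_1$ and the variance $v_1$. Lemma B.2(a) gives $r_1\le W$ and, by Cauchy–Schwarz, $r_1^2\le Uv_1$. The average of $\chi$ under this measure is at most $r_1-P/2-\ell v_1/P$. This is nonpositive if $2r_1\le P$. It is also nonpositive if $2r_1>P$, because then

$$\frac{2r_1P-P^2}{2v_1}\le\frac U2\Big[1-\Big(\frac P{r_1}-1\Big)^2\Big]\le\frac U2\Big[1-\Big(\frac bW-1\Big)^2\Big]=\ell .$$

This proves (6), and hence (5).

It remains to dominate $f$. If $m=0$, then $f\le1$. Otherwise, let $\phi_c(r)=1-(r/c-1)^2$ and $u=\|m\|^2/\sigma^2\le U$, so that $\ln f=\frac u2\phi_{\|m\|}$.

- If $\|m\|\le W$, then $\phi_{\|m\|}\le1-y^2$. So $f\le g^{u/U}\le\frac uUg+(1-\frac uU)e^\ell$.
- If $\|m\|\ge b$, then $f\le f(\|m\|)\le e^\ell$ by (5).
- Suppose that $W<\|m\|<b$. Then $\ell>0$, since in Case 1 of Lemma B.2 inequality (5) forces $\|m\|\le W$. The polynomial $2\|m\|r-r^2$ is a convex combination of $2Wr-r^2$ and $2br-r^2$. Hence $\ln f=\alpha\frac U2\phi_W+\alpha'\ell\phi_b$ with $\alpha,\alpha'\ge0$. Evaluating at $b$ and using (5) gives $\alpha+\alpha'\le1$. Therefore $f\le g^\alpha e^{(1-\alpha)\ell}\le\alpha g+(1-\alpha)e^\ell$. ∎

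### B.2 A monotone quantity

Define

$$F(\lambda,\theta)=\frac{\prod_k(1+\lambda p_k)^{1/K}-1}\lambda\quad(\lambda>0),\qquad F(0,\theta)=\frac1K\sum_kp_k.$$

Let $\theta'=(m',\sigma')$ be obtained from $\theta$ by lines 2 and 3 of Algorithm 1 with odds $\lambda$. Put

$$\Delta=\frac{\|m'-m\|^2}{2\sigma^2}+\frac12\Big(\frac{\sigma'^2}{\sigma^2}-1-\ln\frac{\sigma'^2}{\sigma^2}\Big)\ge0.$$

**Lemma B.4.**

*(a) $F$ is nonincreasing in $\lambda$, and $\Lambda(\lambda,\theta)\le\lambda F(\lambda,\theta)$.*

*(b) There is a continuous path from $\theta$ to $\theta'$ on which $F(\lambda,\cdot)\ge F(\lambda,\theta)$. If $\lambda p_k(\theta)\le1$ for all $k$, then $F(\lambda,\theta')\ge(1+\Delta/2)F(\lambda,\theta)$.*

*(c) Neither an optional pass nor the combined update in lines 2–4 decreases $\min\{F,1\}$. If $\lambda_0=0$, they do not decrease $F$.*

*Proof.* (a) The geometric mean of the numbers $1+\lambda p_k$ is concave in $\lambda$, and $F$ is its difference quotient at $0$. By the AM–GM inequality,

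$$\frac1{1+\Lambda}=\frac1K\sum_k\frac1{1+\lambda p_k}\ge\frac1{1+\lambda F}.$$

(b) Let $S(\vartheta)=\sum_k\omega_k\ln(p_k(\vartheta)/p_k(\theta))$. Move first the location and then the scale linearly from $\theta$ to $\theta'$. Along this path, $S$ increases from $0$ to $\Delta$.

For $\lambda=0$, Jensen's inequality gives $F(0,\vartheta)\ge e^{S(\vartheta)}F(0,\theta)$. For $\lambda>0$, let $\Phi=\frac1K\sum_k\ln(1+\lambda p_k)$. Convexity of $x\mapsto\ln(1+e^x)$ gives

$$\Phi(\vartheta)\ge\Phi(\theta)+\bar\pi S(\vartheta),\qquad \bar\pi=\frac1K\sum_k\pi_k.$$

If all $\lambda p_k\le1$, then $\bar\pi\ge\Phi(\theta)/2$. Both claims follow, since $F=(e^\Phi-1)/\lambda$ and $(e^\Phi-1)/\Phi$ is increasing.

(c) If $F\le1$ or $\lambda=0$, then $\lambda$ does not increase, and (a) and (b) apply. If $F>1$ and $\lambda>0$, the marginal likelihood $\big(\frac{1+\lambda F}{1+\lambda}\big)^K$ exceeds one. An EM step does not decrease it, so $F$ stays above one. ∎

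### B.3 Proof of Theorem 3.1

Translate so that $\bar w_B=0$. Any malicious update at $0$ can be moved into $B$, since this increases neither $V_B$ nor $1/\gamma$. Let $Q$ be the empirical distribution of $r_k=\|w_k\|$ over $k\notin B$, or any point mass if $M=0$. Take $U$ and $\mathcal G$ from Section B.1.

Let $C_0$ be a large absolute constant, and put

$$\eta=\gamma/C_0^2,\qquad T=\inf\{t:\sigma_t<C_0\tau\}.$$

All constants in $O(\cdot)$ below are absolute and independent of $C_0$. For $t<T$, we have $V_B\le\eta\sigma_t^2$.

If $\lambda_0>0$ and $t<T$, then $p_k(\theta_t)\le1/(2\tau)\le1/2$, so every pass at least halves $\lambda$. Since $\lambda_0\le\tau$, the odds used in iteration $t<T$ satisfy

$$c_t:=\frac{\lambda}{\sqrt{2\pi}\,\sigma_t}\le2^{-t}. \tag{7}$$

This holds trivially if $\lambda_0=0$.

**Step 1: the weight bounds persist until time $T$.** In this step, rescale the weights that produce $\theta_t$ so that their average over $B$ is one. We prove the following for all $t\le T$:

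(i) for some $g^*\in\mathcal G$, $\rho\,\omega_k\le g^*(r_k)$ for all $k\notin B$;

(ii) $\omega_k\le2e^2$ for all $k$;

(iii) $\big\|\frac1N\sum_{k\in B}\omega_kw_k\big\|=O(\sqrt{\eta V_B})$.

At $t=0$ all weights are one, and these statements hold with $g^*=e^\ell$.

Assume them at time $t$. Move the benign updates to $0$ while keeping their weights, and let $(\tilde m,\tilde\sigma^2)$ be the resulting mean and variance. By (i), Lemma B.3 applies to the measure with mass $\omega_k/N$ at each malicious $w_k$. So $\|\tilde m\|^2\le U\tilde\sigma^2$. Comparing first and second moments by (ii) and (iii) gives

$$\|m_t-\tilde m\|=O(\sqrt{\eta V_B}),\qquad |\sigma_t^2-\tilde\sigma^2|=O(V_B+\eta\tilde\sigma^2). \tag{8}$$

Now let $t<T$. Then (8) yields $\|m_t-\tilde m\|=O(\eta)\sigma_t$ and $\tilde\sigma=(1+O(\eta))\sigma_t$. On the region $\|m\|\le2\sigma$, the derivatives of $f_{m,\sigma}(r)$ with respect to $\|m\|/\sigma$ and $\ln\sigma$ are bounded uniformly in $r$. For large $C_0$, Lemma B.3 therefore gives some $g_1\in\mathcal G$ with

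$$u:=\|m_t\|^2/\sigma_t^2\le U+O(\eta)\le4,\qquad f_{m_t,\sigma_t}\le g_1+O(\eta). \tag{9}$$

Let $\zeta=(x-m_t)/\sigma_t$ and $\varphi(x)=e^{(u-\|\zeta\|^2)/2}$, so that $\varphi(x)\le f_{m_t,\sigma_t}(\|x\|)$. With $c=c_te^{-u/2}$, the next weight of a point $x$ relative to the origin is

$$h(x)=\frac{(1+c)\varphi(x)}{1+c\varphi(x)}\le\frac{\varphi(x)+c}{1+c}\le e^2. \tag{10}$$

The first inequality is the tangent bound at $\varphi=1$.

As functions of $\zeta$, the quantities $h$, $\zeta h$ and $\|\zeta\|^2h$ have second derivatives bounded in operator norm by an absolute constant. Expand them about $x=0$. The linear terms average to zero over $B$, so

$$\frac1N\sum_{k\in B}\big(1,\ \zeta_k,\ \|\zeta_k\|^2\big)\,h(w_k)=\big(1,\ -m_t/\sigma_t,\ u\big)+O(V_B/\sigma_t^2). \tag{11}$$

Since $w_k=m_t+\sigma_t\zeta_k$ and $V_B/\sigma_t\le\sqrt{\eta V_B}$, this proves (ii) and (iii) at time $t+1$. The constants use only $u\le4$ and $c\le1$, so they do not accumulate over iterations.

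By (9), (10) and $1\le e^\ell\in\mathcal G$, there are $g_2\in\mathcal G$ and an absolute constant $C_1$ such that

$$h(x)\le g_2(\|x\|)+C_1\eta e^\ell=(1+C_1\eta)\,g_3(\|x\|),$$

where $g_3\in\mathcal G$ by convexity. Choose $C_1$ large enough that the benign average of $h$ is also at least $1-C_1\eta$. If $C_0^2\ge2C_1$, then $\rho(1+C_1\eta)\le1-C_1\eta$. This proves (i) at time $t+1$ and completes the induction.

We record two consequences. First, if $T<\infty$, then (8) and $\|\tilde m\|^2\le2\tilde\sigma^2$ give

$$\|m_T\|=O(C_0\tau). \tag{12}$$

Second, by (ii), each client has at most a $30/K$ share of the weight at any time $t\le T$. By Markov's inequality, at least half of the weight lies within $\sqrt2\,\sigma_t$ of $m_t$. So at least $K/60$ clients have $p_k(\theta_t)\ge1/(7\sigma_t)$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain

$$F(\lambda,\theta_t)\ge\frac1{840\max\{\sigma_t,C_0\tau\}}\qquad(t\le T,\ 0\le\lambda\le\lambda_0). \tag{13}$$

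**Step 2: the iteration cannot stall before time $T$.** We claim that $\Delta>\eta^2$ whenever $\log_2(1/\eta)\le t<T$.

Suppose otherwise. Under the next weights, the averages of $\zeta$ and of $\|\zeta\|^2-1$ are then $O(\eta)$. By (7), $h=(1+O(\eta))\varphi$. Write $m_t/\sigma_t=\sqrt u\,n$ with $\|n\|=1$, and let $\varphi_k=\varphi(w_k)$. Subtracting the benign contributions (11) gives

$$\frac1N\sum_{k\notin B}\zeta_k\varphi_k=\sqrt u\,n+O(\eta),\qquad \frac1N\sum_{k\notin B}(\|\zeta_k\|^2-1)\varphi_k=1-u+O(\eta). \tag{14}$$

In each of three cases, we deduce that $1\le\rho+O(\eta)$. This is a contradiction for large $C_0$, because $1-\rho=C_0^2\eta$.

*Case $u\le1/3$.* Each term in the second sum is at most $2e^{(u-3)/2}<2/3\le1-u$. Thus $1-u\le\rho(1-u)+O(\eta)$.

*Case $1/3<u\le1$.* Put $A_1=3u-1$ and $A_2=\sqrt u\,(1-u)$, both nonnegative. On $x\ge0$, the function

$$\big[A_1x+A_2(x^2-1)\big]e^{(u-x^2)/2}$$

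is log-concave where it is positive, and it is stationary at $x=1/\sqrt u$. Its maximum is therefore

$$\sqrt u\,(1+u)\,e^{\sinh(\ln u)}\le u^{3/2}(1+u)=:A_0 .$$

We also have $A_1\sqrt u+A_2(1-u)=A_0>1/4$. Project the first relation in (14) onto $n$, and combine the two relations with coefficients $A_1$ and $A_2$. This gives $A_0\le\rho A_0+O(\eta)$.

*Case $u>1$.* Let $u'=\min\{u,U\}$ and $W'=\|m_t\|$. By (9), $\varphi_k\le(1+O(\eta))\,g_{u',W'}(r_k)$. Since $\langle n,\zeta_k\rangle\le\sqrt u\,(r_k/W'-1)_+$, the first relation in (14) gives

$$1\le\rho J(u',W')+O(\eta).$$

Let $Z=\frac1N\sum_{k\notin B}\varphi_k$. Cauchy–Schwarz and (14) give $u\le Z(Z+1-u)+O(\eta)$, that is, $(1+Z)(u-Z)\le O(\eta)$. Hence

$$u'\le\rho I(u',W')+O(\eta).$$

Either alternative in Lemma B.2(b) now gives $1\le\rho+O(\eta)$. This proves the claim.

**Step 3: the bound on $T$.** Assume that $T>0$. Before time $T$, the odds do not increase, $\lambda p_k\le1$, and $F\le1/\tau$. Initially, $F\ge1/(840\sigma_0)$ by (13).

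By Lemma B.4 and Step 2, $F$ never decreases during this period. After the first $\lceil\log_2(1/\eta)\rceil$ iterations, it grows by a factor of at least $1+\eta^2/2$ per iteration. Therefore

$$T=O\big(\eta^{-2}\ln(2+\sigma_0/\tau)\big)=O\big(C_0^4\,\gamma^{-2}\ln(2+\sigma_0/\tau)\big).$$

**Step 4: the iterates stay close after time $T$.** Let $F_*=1/(840C_0\tau)$, which is below one if $\lambda_0>0$. By (13) and Lemma B.4(c), $F\ge F_*$ from time $T$ on. Fix $t\ge T$. By Lemma B.4(a) and (b), there is a continuous path from $\theta_T$ to $\theta_t$ on which $F(0,\cdot)\ge F_*$.

Fix a unit vector $n$, and let $\Gamma$ be the closed interval between $\langle n,m_T\rangle$ and $\langle n,m_t\rangle$. Every $x\in\Gamma$ equals $\langle n,m\rangle$ for some $(m,\sigma)$ on the path. Projection does not increase distances, so for this $\sigma$,

$$\frac1K\sum_k\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(\langle n,w_k\rangle-x)^2}{2\sigma^2}\Big)\ge F_* .$$

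This is where the scalar normalization in (1) matters. The kernel is a one-dimensional Gaussian density, and hence a mixture of uniform densities on intervals centered at $x$. So some open interval centered at $x$ contains a fraction of the projected updates that is at least $F_*$ times its length.

We finish with the covering argument from the Hardy–Littlewood maximal inequality. Finitely many of these intervals cover $\Gamma$, and in a minimal subcover no point lies in more than two of them. Their total length is thus at most $2/F_*$. Since $n$ was arbitrary,

$$\|m_t-m_T\|\le2/F_*=1680\,C_0\tau .$$

Together with (12) and Step 3, this proves the main bound.

For $\lambda_0>0$, the limit statement follows by taking $\tau^2=V_B/\gamma+\varepsilon_0^{-2}$, since $1+\lambda_0=1/\varepsilon_0$. For $\lambda_0=0$, let $\tau^2$ decrease to $V_B/\gamma$. ∎
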